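# Adaptive Linear Measurements for Lyapunov Equations: When Informativity Forces Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data and prior knowledge can determine the solution of the Lyapunov equation $AP+PA^\top=-Q$ without determining the $n\times n$ matrix $A$. This paper asks whether that situation can be brought about on purpose, by exact scalar linear measurements of $A$, each chosen in light of the earlier outcomes. We assume that the consistent systems form an open subset of their affine hull. First, if $Q+Q^\top\succ0$ and some consistent system is stable, we find the least number of measurements and show that adaptivity saves none. Second, if $Q+Q^\top\succ0$ and the uncertainty is spanned by rank-one matrices, we show that determining $P$ almost always identifies $A$. Finally, if $Q\succeq0$ and all that is known is the action of $A$ on an $r$-dimensional subspace, the worst-case number of measurements is either $0$ or $n(n-r)$. With no information, it is $n^2$ whenever $Q+Q^\top\neq0$, although for symmetric $Q$ each solution can be certified by $n(n+1)/2$ measurements.

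## I. INTRODUCTION

Direct data-driven methods answer questions about a dynamical system without first constructing a model. The informativity framework [1] explains when this is possible: every system compatible with the available information must give the same answer. For some tasks, such as stabilization, this requires less than identification. For others it does not. Examples are linear quadratic regulation, apart from a degenerate case [1], and noise-free dissipativity analysis under an inertia condition [2].

For Lyapunov equations, informativity is weaker than identifiability. Following a data-only study [3], Banno [4] characterized the pairs of data and prior knowledge that determine the solution, and exhibited such a pair that does not determine the system. The gap can be large. For symmetric $Q$, the equation imposes only $n(n+1)/2$ linear conditions on the $n^2$ entries of $A$. These conditions, however, depend on the unknown solution. It is therefore natural to ask whether an experimenter can find an informative set of conditions while measuring, and so stop before the system is identified.

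Related questions have been studied in experiment design. Kang and You [5] characterize the minimal inputs, fixed in advance, that decide a system property, and they point out that online design might be more efficient. Online design is studied for identification in [6] and for control from noisy data in [7]. Prior knowledge enters experiment design for identification in [8], and informativity under affine priors is analyzed in [9]. In numerical analysis, adaptivity is known to be of little use for linear problems on convex symmetric sets [10]. The Lyapunov solution is nonlinear in $A$, and the closest nonlinear result points the other way: Rabin [11] showed that a linear system of order $n$ can be solved from about $n^2/2$ adaptively chosen scalar products. To our knowledge, the corresponding count for Lyapunov equations has not been determined.

This paper determines it for several broad classes of data-knowledge pairs whose consistent set is open in its affine hull. The starting point is that, for almost every system, measurements that determine a rational function also determine its denominator in lowest terms. Three conclusions follow.

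1. If $Q+Q^\top\succ0$ and some consistent matrix is Hurwitz, an explicit nonadaptive design is optimal (Theorem 1). Neither hypothesis can be omitted.
2. If $Q+Q^\top\succ0$ and the uncertainty is spanned by rank-one matrices, as when some entries of $A$ are known, then informativity almost always forces identification (Theorem 2).
3. For the structured prior knowledge of [4] and any $Q\succeq0$, either no measurement is needed, or the worst case needs as many as identification (Theorem 3). With trajectory data alone, the same alternative holds at almost every stable system (Theorem 4).

Section II defines measurement strategies and states the problems. Section III solves them for the above classes, and Section IV lists what remains open.

**Notation**: *(i) Matrices*: The relations $\succ$ and $\succeq$ are used only for symmetric matrices. The space of real skew-symmetric $k\times k$ matrices is $\mathfrak{so}(k)$. Blocks of size zero are understood to be absent.

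*(ii) Lyapunov operators*: For $M\in\mathbb R^{n\times n}$ with eigenvalues $\lambda_1,\dots,\lambda_n$, let
$$L_M(P):=MP+PM^\top,\qquad \Delta(M):=\det L_M=\prod_{i,j}(\lambda_i+\lambda_j).$$
Let $\mathbf A_n:=\{M\mid\Delta(M)\ne0\}$, and let $\Phi(M,Q):=-L_M^{-1}(Q)$ for $M\in\mathbf A_n$.

*(iii) Measure*: An affine space carries the Lebesgue measure of its own dimension, a point having measure one. A statement holds for *almost every* $M$ if its exceptions contain no Borel set of positive measure. This is the usual meaning when the exceptional set is measurable.

## II. PROBLEM FORMULATION

### A. Joint Informativity for Lyapunov Equations

We recall the setting of [4]. The system $\dot x=Ax$ has an unknown matrix $A\in\mathbf A_n$, and $Q\in\mathbb R^{n\times n}$ is given. A dataset $\mathcal D$ is a segment of one state trajectory, and $\mathbf\Sigma_{\mathcal D}\subseteq\mathbf A_n$ consists of the matrices that reproduce it. The zero trajectory represents the absence of data. Prior knowledge is a set $\mathbf\Sigma_{\rm pk}\subseteq\mathbf A_n$ containing $A$.

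The pair $(\mathcal D,\mathbf\Sigma_{\rm pk})$ is *jointly informative* if $\Phi(\cdot,Q)$ is constant on $\mathbf\Sigma:=\mathbf\Sigma_{\mathcal D}\cap\mathbf\Sigma_{\rm pk}$. We write
$$\operatorname{aff}(\mathbf\Sigma)=A+\mathbf V,\qquad d:=\dim\mathbf V,$$
where $\mathbf V$ is a vector subspace. The following assumption is in force throughout.

**Assumption 1.** $\mathbf\Sigma$ is open in $\operatorname{aff}(\mathbf\Sigma)$.

The data impose linear equations on $A$ [4, Lemma 2]. Hence Assumption 1 holds whenever the prior knowledge consists of affine equations and an open condition, such as strict parameter bounds or stability.

### B. Measurement Strategies

**Definition 1.** A *strategy of length $q$* selects, for $i=1,\dots,q$, a linear functional $\ell_i$ on $\mathbb R^{n\times n}$ and observes $y_i=\ell_i(A)$. The choice of $\ell_i$ may depend on $y_1,\dots,y_{i-1}$ in an arbitrary way. The strategy is *nonadaptive* if it does not depend on them.

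A measurement may be a physical parameter or a component of $Ax$ at a chosen state $x$. A further trajectory from $x$ is also covered, since it carries the same information as the successive products $Ax,A(Ax),\dots,A^nx$.

For $M\in\mathbf\Sigma$, let $\ell_1,\dots,\ell_q$ be the functionals selected when the true matrix is $M$, and put
$$\mathbf W(M):=\{X\in\mathbf V\mid \ell_1(X)=\dots=\ell_q(X)=0\}.$$
The candidates remaining after the measurements form the set $\mathbf\Sigma\cap(M+\mathbf W(M))$.

**Definition 2.** A strategy is *informative at $M$* if $\Phi(\cdot,Q)$ is constant on $\mathbf\Sigma\cap(M+\mathbf W(M))$. It *identifies $M$* if $\mathbf W(M)=\{0\}$.

Introduce the subspaces
$$\mathbf V(M):=\{X\in\mathbf V\mid L_X(\Phi(M,Q))=0\},\qquad \mathbf V_0:=\bigcap_{M\in\mathbf\Sigma}\mathbf V(M).$$
Since $L_{M+X}=L_M+L_X$ and $\mathbf\Sigma$ is relatively open, a strategy is informative at $M$ if and only if
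$$\mathbf W(M)\subseteq\mathbf V(M).\tag{1}$$
This is [4, Theorem 1] in the present notation. It shows that the shortest nonadaptive strategy that is informative everywhere has length $d-\dim\mathbf V_0$.

An experimenter who knew $\mathbf V(A)$ would need only $d-\dim\mathbf V(A)$ measurements. For instance, if $\mathbf\Sigma=\mathbf A_n$ and $Q=I$, then $\mathbf V(A)=\{S\,\Phi(A,I)^{-1}\mid S\in\mathfrak{so}(n)\}$, and this number is $n(n+1)/2$.

The next two examples show that identification can be avoided, and that adaptivity can help greatly.

**Example 1.** Take the dataset and the matrix $Q$ of [4, Example 1], with no prior knowledge. Then
$$M=\begin{bmatrix}-1&\alpha\\0&\beta\end{bmatrix},\quad Q=\begin{bmatrix}2&3\\-3&0\end{bmatrix},\quad \Phi(M,Q)=\begin{bmatrix}1&\frac3{1-\beta}\\-\frac3{1-\beta}&0\end{bmatrix},$$
where $\alpha\in\mathbb R$ and $\beta\notin\{0,1\}$. Measuring $\beta$ is informative everywhere and identifies no matrix.

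**Example 2.** Let $Q=e_1e_1^\top$, and let $\mathbf\Sigma$ consist of the Hurwitz matrices
$$M=\begin{bmatrix}-1&0&0\\u&-I_k&0\\0&G&-I_k\end{bmatrix},\qquad u\in\mathbb R^k,\quad G\in\mathbb R^{k\times k}.$$
Since $e^{Mt}e_1=e^{-t}(1,\,tu,\,t^2Gu/2)$, the solution depends only on $(u,Gu)$. Measuring $u$ and then $Gu$ takes $2k$ steps. On the other hand, the first column of the solution is $(1/2,\,u/4,\,Gu/8)$, and no nonzero translation of $(u,G)$ preserves this column everywhere. Thus $\mathbf V_0=\{0\}$, and a nonadaptive strategy needs $k+k^2$ steps.

These examples lead to two problems.

**Problem 1.** Find the least length $q^\ast$ of a strategy that is informative at every $M\in\mathbf\Sigma$.

**Problem 2.** Determine whether a strategy can be informative, without identifying the matrix, on a subset of $\mathbf\Sigma$ of positive measure.

We use two elementary facts. First, a strategy informative for $Q$ is informative for $Q+Q^\top$, because $\Phi(M,Q^\top)=\Phi(M,Q)^\top$. Second, all notions are preserved by a change of state coordinates,
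$$M\mapsto TMT^{-1},\qquad Q\mapsto TQT^\top,\qquad P\mapsto TPT^\top.\tag{2}$$

## III. INFORMATIVITY ANALYSIS

### A. Directions That Can Remain Unmeasured

The map $\Phi(\cdot,Q)$ is rational on $\operatorname{aff}(\mathbf\Sigma)$. Write it there in lowest terms as
$$\Phi(M,Q)=N(M)/\delta(M),$$
where the real polynomial $\delta$ and the entries of the polynomial matrix $N$ have no common nonconstant factor. Then $\delta$ divides the restriction of $\Delta$, so it does not vanish on $\mathbf\Sigma$.

We call $X$ *flat at $M\in\mathbf\Sigma$* if $X\in\mathbf V(M)$ and $\delta(M+tX)$ is independent of $t$. The following lemma strengthens (1) and underlies all our lower bounds.

**Lemma 1.** Fix a strategy. For almost every $M\in\mathbf\Sigma$, if the strategy is informative at $M$, then every $X\in\mathbf W(M)$ is flat at $M$.

*Proof.* Let $\mathbf Y$ be the set of common complex zeros of $\delta$ and the entries of $N$. Call an affine subspace $\mathbf E\subseteq\operatorname{aff}(\mathbf\Sigma)$ *regular* if its complexification satisfies
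$$\dim_{\mathbb C}(\mathbf Y\cap\mathbf E_{\mathbb C})\le\dim\mathbf E-2,$$
where $\dim\emptyset=-\infty$. Polynomials that are coprime over $\mathbb R$ are coprime over $\mathbb C$, so $\mathbf E_0:=\operatorname{aff}(\mathbf\Sigma)$ is regular.

Suppose that $\mathbf E$ is regular and that a linear functional $\ell$ is nonconstant on it. Then $\mathbf E\cap\{\ell=y\}$ is regular for all but finitely many real $y$. Indeed, $\mathbf Y\cap\mathbf E_{\mathbb C}$ has finitely many irreducible components. A component on which $\ell$ is constant meets only one level set. Every other component meets each level set in a set of smaller dimension.

Let $\mathbf B\subseteq\mathbf\Sigma$ be a Borel set of positive measure. We must find $M\in\mathbf B$ for which the assertion holds. We choose outcomes $y_1,\dots,y_q$ successively so that each
$$\mathbf E_i:=\mathbf E_{i-1}\cap\{\ell_i=y_i\}$$
is regular and $\mathbf B\cap\mathbf E_i$ has positive measure in $\mathbf E_i$. If $\ell_i$ is constant on $\mathbf E_{i-1}$, take its value. Otherwise, Fubini's theorem gives infinitely many $y_i$ satisfying the measure condition, and all but finitely many of them preserve regularity.

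Take $M\in\mathbf B\cap\mathbf E_q$, so that $\mathbf E_q=M+\mathbf W(M)$. Suppose that the strategy is informative at $M$. Then $N=\delta\,\Phi(M,Q)$ on a neighborhood of $M$ in $\mathbf E_q$, and hence on $(\mathbf E_q)_{\mathbb C}$. Therefore $\mathbf Y\cap(\mathbf E_q)_{\mathbb C}$ is the zero set of $\delta$ in $(\mathbf E_q)_{\mathbb C}$. A nonconstant polynomial has a zero set of codimension one, so regularity forces $\delta$ to be constant on $\mathbf E_q$. ∎

Along a flat direction, the derivatives of the solution have no poles.

**Lemma 2.** Let $X$ be flat at $M$, and put $M_t:=M+tX$ and $P:=\Phi(M,Q)$. For every $Y\in\mathbf V$ and $j\ge1$, the rational function
$$t\mapsto(L_{M_t}^{-1}L_Y)^j(P)\tag{3}$$
is a polynomial.

*Proof.* If $M_t\in\mathbf A_n$, then $\Phi(M_t,Q)=P$. Hence, for small $s$,
$$\frac{N(M_t+sY)}{\delta(M_t+sY)}=\Phi(M_t+sY,Q)=\sum_{j\ge0}(-s)^j(L_{M_t}^{-1}L_Y)^j(P).\tag{4}$$
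Each Taylor coefficient of the left side is a polynomial in $t$ divided by a power of the nonzero constant $\delta(M_t)$. ∎

### B. Solutions in the Positive Definite Case

Our first theorem allows an arbitrary subspace $\mathbf V$.

**Theorem 1.** Suppose that $Q+Q^\top\succ0$. For every strategy and almost every Hurwitz $M\in\mathbf\Sigma$, the following statements are equivalent:

(i) The strategy is informative at $M$.

(ii) $\mathbf W(M)\subseteq\mathbf V_0$.

Consequently, if $\mathbf\Sigma$ contains a Hurwitz matrix, then
$$q^\ast=d-\dim\mathbf V_0,$$
and this length is attained by a nonadaptive strategy.

*Proof.* Statement (ii) implies (i) by (1). For the converse, by Lemma 1, it suffices to show that a direction $X$ flat at a Hurwitz matrix $M$ belongs to $\mathbf V_0$.

Use the notation of Lemma 2. Since $M$ is Hurwitz, $P+P^\top\succ0$. Moreover,
$$L_{M_t}(P+P^\top)=-(Q+Q^\top)\prec0\qquad(t\in\mathbb R).$$
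Neither $P+P^\top$ nor the right side depends on $t$. Thus there are $c,\alpha>0$ such that $\|e^{M_ts}\|\le ce^{-\alpha s}$ for all $t\in\mathbb R$ and $s\ge0$. The formula
$$L_{M_t}^{-1}(R)=-\int_0^\infty e^{M_ts}Re^{M_t^\top s}\,ds$$
shows that $L_{M_t}^{-1}$ is bounded uniformly in $t$.

The polynomials (3) are therefore bounded, and hence constant. Comparing (4) at $t=0$ and $t=1$ gives
$$\Phi(M+X+Y,Q)=\Phi(M+Y,Q)$$
for all small $Y\in\mathbf V$. Subtracting the two Lyapunov equations yields $L_X(\Phi(M+Y,Q))=0$. The rational function $L_X(\Phi(\cdot,Q))$ thus vanishes on an open subset of $\operatorname{aff}(\mathbf\Sigma)$, so it vanishes identically. This proves $X\in\mathbf V_0$.

If $\mathbf\Sigma$ contains a Hurwitz matrix, it contains a relatively open set of them. Since $\dim\mathbf W(M)\ge d-q$, we obtain $q^\ast\ge d-\dim\mathbf V_0$. Equality is attained by fixed functionals whose common kernel in $\mathbf V$ is $\mathbf V_0$. ∎

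The optimal design can be computed before any measurement. Draw $M_1,\dots,M_d$ independently from a density on $\mathbf\Sigma$. Then $\mathbf V_0=\bigcap_i\mathbf V(M_i)$ with probability one. Indeed, for $X\in\mathbf V\setminus\mathbf V_0$, the rational function $L_X(\Phi(\cdot,Q))$ is nonzero almost everywhere. Each sample therefore lowers the dimension of the intersection, almost surely, until $\mathbf V_0$ is reached.

The subspace $\mathbf V_0$ can be large. For $\mathbf\Sigma=\{J-\gamma I\mid J\in\mathfrak{so}(n),\ \gamma>0\}$ and $Q=I$, the solution is $I/(2\gamma)$ and $q^\ast=1$.

Example 2 shows that Theorem 1 fails for semidefinite $Q$. The stability hypothesis is also needed.

**Example 3.** Let $\mathbf\Sigma$ consist of the matrices $M=\operatorname{diag}(1,J-I_4)$ with $J\in\mathfrak{so}(4)$ invertible. For
$$Q=\begin{bmatrix}2&e_1^\top\\e_1&2I_4\end{bmatrix}\succ0\quad\text{we have}\quad\Phi(M,Q)=\begin{bmatrix}-1&-v^\top\\-v&I_4\end{bmatrix},$$
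where
$$v=J^{-1}e_1=\frac{(0,\ J_{34},\ -J_{24},\ J_{23})^\top}{J_{12}J_{34}-J_{13}J_{24}+J_{14}J_{23}}.$$
A direction $\operatorname{diag}(0,S)\in\mathbf V$ lies in $\mathbf V(M)$ exactly when $Sv=0$. The vectors $v$ span a hyperplane, and a skew-symmetric matrix vanishing on a hyperplane is zero. Thus $d-\dim\mathbf V_0=6$. However, once $J_{23},J_{24},J_{34}$ are measured, the denominator is a known linear functional of the other entries. Hence $q^\ast\le4$.

For a common class of prior knowledge, stability is unnecessary and Problem 2 has a negative answer.

**Theorem 2.** Suppose that $Q+Q^\top\succ0$ and that $\mathbf V$ is spanned by rank-one matrices. For every strategy and almost every $M\in\mathbf\Sigma$, the strategy is informative at $M$ if and only if it identifies $M$. In particular, $q^\ast=d$.

*Proof.* Identification implies informativity. For the converse, we may replace $Q$ by $Q+Q^\top$, so assume $Q\succ0$. By Lemma 1, it suffices to show that every flat direction is zero.

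First, we show that each real irreducible factor $f$ of the polynomial $\det M$ on $\operatorname{aff}(\mathbf\Sigma)$ divides $\delta$. The identity $L_M(N(M))=-\delta(M)Q$ holds on the whole affine hull. If $w^\top M=0$ for a real $w\ne0$, it gives $\delta(M)w^\top Qw=0$. Thus $\delta$ vanishes at every real zero of $f$.

Choose affine coordinates along a rank-one basis of $\mathbf V$. The nonzero polynomial $\det M$ has degree at most one in each coordinate, and so does $f$. Write $f=f_0+\theta f_1$, where $\theta$ is a coordinate, $f_1\neq0$, and $f_0,f_1$ depend only on the other coordinates. Substituting $\theta=-f_0/f_1$ into $\delta$ gives zero. Hence $f$ divides $\delta$ over the field of rational functions in the other coordinates. By Gauss's lemma, it divides $\delta$ as a polynomial.

Next, let $X$ be flat at $M$, and put $P:=\Phi(M,Q)$. Each $f(M+tX)$ divides a nonzero constant, so $\det(M+tX)$ is constant. Both $J:=MP+Q/2$ and $S:=XP$ are skew-symmetric. With $K_t:=2Q^{-1/2}(J+tS)Q^{-1/2}$, we obtain
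$$|\det(M+tX)\det P|=|\det(J+tS-Q/2)|=\det(Q/2)\det(I+K_t^\top K_t)^{1/2}.$$
The right side is positive, so $P$ is invertible. It is also unbounded in $t$ unless $S=0$. Therefore $XP=0$, and $X=0$. ∎

Theorem 2 applies to any dataset when the prior knowledge fixes an arbitrary set of entries and confines the others to an open set. Indeed, the equations defining $\mathbf V$ then constrain each row separately, so $\mathbf V$ is spanned by matrices with one nonzero row.

### C. Special Case with a General Right-Hand Side

A controllability Gramian has $Q=BB^\top$, often of low rank, and the preceding proofs do not apply to it. We treat such $Q$, as well as indefinite ones, under the following structure.

**Assumption 2.** There is $Z\in\mathbb R^{n\times r}$ of full column rank, with $r=0$ allowed, such that
$$\mathbf\Sigma=\{M\in\mathbf A_n\mid(M-A)Z=0\}.$$

By [4, Lemma 2], this holds for any dataset when the prior knowledge leaves only an output-feedback gain unknown. It also holds for $\mathbf\Sigma_{\rm pk}=\mathbf A_n$. In that case $\operatorname{Im}(Z)$ is the span of the trajectory, which is $A$-invariant.

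Under Assumption 2, $\mathbf V=\{X\mid XZ=0\}$ and $d=n(n-r)$. Let $C$ be a matrix of full row rank with $\operatorname{Ker}(C)=\operatorname{Im}(Z)$.

For $M\in\mathbf A_n$ and symmetric $Q$, call a real matrix $X$ *silent for $(M,Q)$* if $L_X(\Phi(M,Q))=0$ and $\Delta(M+tX)$ is independent of $t$. Call $(M,Q)$ *rigid* if $M$ is Hurwitz, $\Phi(M,Q)$ is invertible, and the only silent matrix is zero. These notions apply in every dimension, do not involve $\mathbf\Sigma$, and are invariant under (2).

**Lemma 3.** Suppose that Assumption 2 holds and $Q$ is symmetric. Let $M\in\mathbf\Sigma$ and $P:=\Phi(M,Q)$. If $CPC^\top$ is invertible, then every direction flat at $M$ is silent for $(M,Q)$.

*Proof.* Let $X=KC$ be flat at $M$, and put $M_t:=M+tX$. Multiplying $L_X(P)=0$ on the right by $C^\top$ gives
$$K=-PC^\top(CK)^\top(CPC^\top)^{-1}.\tag{5}$$
Thus $X=PC^\top SC$ for some $S$. For a symmetric $R$, put $Y:=RC^\top S^\top C\in\mathbf V$. Then $YP=RX^\top$, so $L_Y(P)=L_X(R)$. By Lemma 2, the operator
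$$L_{M_t}^{-1}L_M=\mathrm{id}-tL_{M_t}^{-1}L_X,$$
restricted to symmetric matrices, is polynomial in $t$.

Its determinant is $\Delta_{\rm s}(M)/\Delta_{\rm s}(M_t)$, where $\Delta_{\rm s}(M):=\prod_{i\le j}(\lambda_i+\lambda_j)$ is the determinant of $L_M$ on symmetric matrices. Hence $\Delta_{\rm s}(M_t)$ is a nonzero constant. Since $\Delta$ and $\Delta_{\rm s}$ have the same complex zeros, $\Delta(M_t)$ has no complex root and is constant. ∎

The next lemma is the main step. It rests on a volume estimate and is proved in Appendix A.

**Lemma 4.** Let $R\in\mathbb R^{k\times k}$ be symmetric and nonzero.

(i) If $R\succeq0$, then $(F,R)$ is rigid for all Hurwitz $F$ outside a Lebesgue null set.

(ii) In every case, $(F,R)$ is rigid for some $F$.

A rigid pair can be inserted as the fast part of a larger system. The proof is in Appendix B.

**Lemma 5.** Partition $n\times n$ matrices so that the $(2,2)$ block is $k\times k$. Let $Q$ be symmetric, $(F,Q_{22})$ rigid, and $A_{11}\in\mathbf A_{n-k}$. Suppose that, with $A_{11}$ and $A_{21}$ fixed,
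$$M_\tau=\begin{bmatrix}A_{11}&O(1)\\A_{21}&\tau F+O(1)\end{bmatrix}\qquad(\tau\to\infty).\tag{6}$$
Then, for all large $\tau$, we have $M_\tau\in\mathbf A_n$, and no nonzero matrix whose first $n-k$ columns vanish is silent for $(M_\tau,Q)$. Moreover, $\tau\,\Phi(M_\tau,Q)_{22}\to\Phi(F,Q_{22})$.

We also need the following observation:
$$\text{if }Q=BB^\top\text{ and }CA^jB=0\text{ for all }j\ge0,\text{ then the pair is jointly informative.}\tag{7}$$
Indeed, the reachable subspace of $(A,B)$ then lies in $\operatorname{Im}(Z)$. The symmetric matrices with columns in the reachable subspace form an $L_A$-invariant space containing $Q$. Since $L_A$ is injective, this space contains $\Phi(A,Q)$. Hence $\mathbf V(A)=\mathbf V$.

We can now solve Problem 1.

**Theorem 3.** Suppose that Assumption 2 holds. Then $q^\ast=n(n-r)$ in each of the following cases:

(i) $C(Q+Q^\top)C^\top\ne0$.

(ii) $Q\succeq0$ and $(\mathcal D,\mathbf\Sigma_{\rm pk})$ is not jointly informative.

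In particular, $q^\ast\in\{0,\,n(n-r)\}$ for every $Q\succeq0$.

*Proof.* Identification gives $q^\ast\le n(n-r)$. For the lower bound we may assume that $Q$ is symmetric.

It suffices to find one $M\in\mathbf\Sigma$ with no nonzero flat direction. Indeed, flatness is a closed condition on $(M,X)$, and $X$ may be normalized to the unit sphere. All matrices of $\mathbf\Sigma$ near $M$ then have the same property. By Lemma 1, a strategy that is informative everywhere identifies one of them, so its length is at least $d$.

*Step 1: Choice of coordinates.* In case (i), put $p:=0$ and $k:=n-r$, and use $Cx$ as the last $k$ state coordinates. Then $Q_{22}\neq0$.

Suppose instead that (ii) holds and (i) does not. Write $Q=BB^\top$, so that $CB=0$. By (7), there is a least $p\ge1$ with $CA^pB\ne0$. Choose a row $c$ of $C$ with $cA^pB\ne0$.

The rows of $C$, together with $cA,\dots,cA^p$, are linearly independent. To see this, multiply a linear relation among them successively by $B,AB,\dots,A^{p-1}B$. The coefficients of $cA^p,\dots,cA$ vanish in turn, and $C$ has full row rank. Use these $k:=n-r+p$ functionals as the last $k$ coordinates.

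Write $\xi_j:=cA^jx$ for $0\le j\le p$, and let $v_j\in\mathbb R^k$ be the coordinate vector corresponding to $\xi_j$. In these coordinates,
$$\dot\xi_j=\xi_{j+1}\quad(j<p),\qquad Q_{22}=\|cA^pB\|^2\,v_pv_p^\top.\tag{8}$$

In either case, write the state as $(z,w)$ with $w\in\mathbb R^k$. Replacing $z$ by $z+Gw$ replaces $A_{11}$ by $A_{11}+GA_{21}$ and preserves the properties above. Every unobservable eigenvalue of $(A_{21},A_{11})$ is an eigenvalue of $A\in\mathbf A_n$, and the other eigenvalues can be assigned freely through $G$. We may therefore assume $A_{11}\in\mathbf A_{n-k}$.

*Step 2: Choice of the fast block.* By Lemma 4, there is a rigid pair $(F,Q_{22})$. If $p\ge1$, then $\Phi(F,Q_{22})$ is an invertible controllability Gramian, so $(F,v_p)$ is controllable. Since $p+1\le k$, there is an invertible $T$ with $TF^iv_p=v_{p-i}$ for $0\le i\le p$. It satisfies $TQ_{22}T^\top=Q_{22}$. Replacing $F$ by $TFT^{-1}$, we retain rigidity and obtain
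$$Fv_j=v_{j-1}\qquad(1\le j\le p).\tag{9}$$

*Step 3: Construction of $M$.* Let $D_\tau$ be the diagonal matrix that multiplies $\xi_j$ by $\tau^{p-j}$ and fixes all other coordinates. Let $S_0\in\mathbb R^{k\times k}$ map $v_j$ to $v_{j-1}$ for $1\le j\le p$ and annihilate the other coordinate vectors. For $p=0$, this means $D_\tau=I$ and $S_0=0$. Since $cA^jB=0$ for $j<p$, we have $D_\tau QD_\tau=Q$. Define
$$M_\tau:=D_\tau AD_\tau^{-1}+\tau\operatorname{diag}(0,F-S_0),\qquad M:=D_\tau^{-1}M_\tau D_\tau .$$

By (8), for $j<p$, the row $\xi_j$ of $D_\tau AD_\tau^{-1}$ has the single nonzero entry $\tau$, in column $\xi_{j+1}$. The other rows stay bounded, and the $z$-columns are unchanged. Hence $M_\tau$ has the form (6).

The space $\operatorname{Ker}(C)$ is spanned by the $z$-directions and the directions of $\xi_1,\dots,\xi_p$. It is invariant under $D_\tau$, and by (9) it is annihilated by $\operatorname{diag}(0,F-S_0)$. Thus $M-A\in\mathbf V$. Lemma 5 now gives $M\in\mathbf\Sigma$ for large $\tau$.

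For large $\tau$, the matrix $C\,\Phi(M,Q)\,C^\top$ is invertible. If $p=0$, it equals $\Phi(M_\tau,Q)_{22}$, which is invertible by the limit in Lemma 5. If $p\ge1$, it is congruent to a principal submatrix of $\Phi(M_\tau,Q)_{22}$, which is positive definite by the same limit.

Finally, let $X$ be flat at $M$. By Lemma 3, $D_\tau XD_\tau^{-1}$ is silent for $(M_\tau,Q)$. Its $z$-columns vanish, so Lemma 5 gives $X=0$. ∎

When only trajectory data are available, we obtain an answer to Problem 2 as well.

**Theorem 4.** Suppose that Assumption 2 holds with $\operatorname{Im}(Z)$ invariant under $A$, that $Q\succeq0$, and that $(\mathcal D,\mathbf\Sigma_{\rm pk})$ is not jointly informative. For every strategy and almost every Hurwitz $M\in\mathbf\Sigma$, the strategy is informative at $M$ if and only if it identifies $M$.

*Proof.* Choose coordinates with $C=[\,0\ \ I\,]$. Every $M\in\mathbf\Sigma$ has $M_{21}=0$, so $P:=\Phi(M,Q)$ satisfies $P_{22}=\Phi(M_{22},Q_{22})$.

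We have $Q_{22}\ne0$. Otherwise, writing $Q=BB^\top$, we would have $CB=0$. Invariance would then give $CA^jB=0$ for all $j$, contrary to (7).

By Lemma 4 and Fubini's theorem, $(M_{22},Q_{22})$ is rigid for all Hurwitz $M\in\mathbf\Sigma$ outside a null set. Let $X=KC$ be flat at such an $M$, and put $K_2:=CK$. By Lemma 3, $\Delta(M+tX)$ is a nonzero constant. Since $M+tX$ is block triangular, $\Delta(M_{22}+tK_2)$ has no complex root and is constant. Also, $L_{K_2}(P_{22})=0$. Rigidity gives $K_2=0$, and (5) gives $X=0$. Lemma 1 completes the proof. ∎

Two consequences deserve mention. First, take $r=0$. Then $q^\ast=n^2$ for every $Q$ that is not skew-symmetric. For $Q=BB^\top\neq0$, even with a single input, a strategy of length $n^2-1$ fails at almost every Hurwitz matrix. Thus Rabin's saving for linear systems has no counterpart for the Gramian of an unstructured system.

Second, Example 1 satisfies Assumption 2 and has $0<q^\ast<d$. By Theorem 3, no example with these properties exists for $Q\succeq0$, in any dimension.

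## IV. CONCLUSIONS AND FUTURE WORK

We studied the number of exact linear measurements needed to make a data-knowledge pair informative, when the consistent set is open in its affine hull. If $Q+Q^\top\succ0$ and some consistent matrix is Hurwitz, a computable nonadaptive design is optimal. Under the hypotheses of Theorem 2 or Theorem 3, the optimal length equals that of identification. Under those of Theorem 2 or Theorem 4, informative pairs that do not identify the system may exist in abundance, but no strategy reaches them on a set of positive measure (of stable systems, in Theorem 4).

Several cases remain open. We have not determined $q^\ast$ for skew-symmetric $Q$ in general, or for semidefinite $Q$ with an arbitrary subspace $\mathbf V$, where Example 2 shows that adaptivity matters. We also do not know whether Theorem 4 holds without invariance or stability. Noisy measurements and approximate solutions require a separate analysis.

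## APPENDIX

### A. Proof of Lemma 4

For $b\in\mathbb R^k$, let $\kappa_b(F):=\det[\,b\ \ Fb\ \cdots\ F^{k-1}b\,]$. The proof uses two propositions.

**Proposition 1.** If $J\in\mathfrak{so}(k)$ and $R\succeq bb^\top$, then $|\Delta(J-R/2)|\ge\kappa_b(J)^2$.

*Proof.* We use the classical identity
$$\Delta(F)\det\Phi(F,bb^\top)=(-1)^k\kappa_b(F)^2\qquad(F\in\mathbf A_k).\tag{10}$$
For a complex diagonal $F$, the solution has entries $-b_ib_j/(\lambda_i+\lambda_j)$, and (10) follows from the Cauchy and Vandermonde determinants. The general case follows by similarity and continuity.

We may assume $\kappa_b(J)\ne0$. The matrix $F:=J-bb^\top/2$ satisfies $\kappa_b(F)=\kappa_b(J)$, by column operations, and $F+F^\top=-bb^\top$. Thus $(F,b)$ is controllable, $F$ is Hurwitz, and $\Phi(F,bb^\top)=I$. By (10), the proposition holds with equality when $R=bb^\top$.

Next, $-L_{J-R/2}=L_{R/2}-L_J$. In the Frobenius inner product, $L_J$ is skew-adjoint and $L_{R/2}\succeq L_{bb^\top/2}\succeq0$. It remains to check that, for real skew-symmetric $S$, the determinant $\det(H+S)$ is nonnegative and nondecreasing in $H\succeq0$.

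For $H\succ0$, the determinant is positive and $(H+S)^{-1}$ has a positive definite symmetric part. The derivative of $\log\det(H+S)$ in a direction $D\succeq0$ is therefore $\operatorname{tr}((H+S)^{-1}D)\ge0$. Continuity covers $H\succeq0$. ∎

Call $J\in\mathfrak{so}(k)$ *exceptional for $b$* if $\kappa_b(J+tS)$ is independent of $t$ for some nonzero $S\in\mathfrak{so}(k)$.

**Proposition 2.** For each $b\ne0$, the exceptional matrices form a null subset of $\mathfrak{so}(k)$.

*Proof.* For $k=1$ there are no exceptional matrices, so let $k\ge2$. After scaling and an orthogonal change of coordinates, assume $b=e_1$, and write $\kappa:=\kappa_{e_1}$. Put $\nu:=k(k-1)/2$. This is both the dimension of $\mathfrak{so}(k)$ and the degree of the homogeneous polynomial $\kappa$. Matrix norms below are Frobenius norms.

*Step 1: Sublevel sets have small volume.* Write
$$J=\begin{bmatrix}0&-v^\top\\v&J'\end{bmatrix}.$$
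For $j\ge1$, the last $k-1$ entries of $J^je_1$ equal $J'^{\,j-1}v$ plus a combination of $v,\dots,J'^{\,j-2}v$. Hence, for $v\neq0$,
$$|\kappa(J)|=\|v\|^{k-1}\,|\kappa_{v/\|v\|}(J')|.$$
This is the reduction underlying the tridiagonal models of [12].

For $0<\theta<1$, the function $\|v\|^{-\theta(k-1)}$ is locally integrable on $\mathbb R^{k-1}$. Induction on $k$ and orthogonal invariance therefore give $\int_{\|J\|\le1}|\kappa(J)|^{-\theta}dJ<\infty$. Take $\theta=1-1/(2\nu)$. By homogeneity, for each fixed $h>0$,
$$\operatorname{vol}\{J\mid\|J\|\le\rho,\ |\kappa(J)|\le h\}\le h^\theta\int_{\|J\|\le\rho}|\kappa|^{-\theta}dJ=O(\rho^{\nu(1-\theta)})=O(\sqrt\rho).\tag{11}$$

*Step 2: A family of lines has larger volume.* We use three standard facts from semialgebraic geometry [13]:

(a) A semialgebraic set of positive measure has an interior point.

(b) A semialgebraic family of nonempty sets over an open semialgebraic set has a semialgebraic selection, which is $C^1$ on some open ball.

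(c) The fibers of a semialgebraic map have a uniformly bounded number of connected components.

The exceptional set is semialgebraic by the Tarski–Seidenberg theorem. Suppose that it is not null. By (a) and (b), there is a $C^1$ semialgebraic map $J\mapsto S(J)\in\mathfrak{so}(k)$, defined on a ball centered at some $J_0$, such that
$$\|S(J)\|=1,\qquad\kappa(J+tS(J))=\kappa(J)\quad(t\in\mathbb R).$$
Let $\Gamma$ be a small closed $(\nu-1)$-dimensional disk centered at $J_0$ and orthogonal to $S(J_0)$. Define $\psi(J,t):=J+tS(J)$ on $\Gamma\times\mathbb R$. Its Jacobian determinant $g(J,t)$ is a polynomial in $t$ of degree less than $\nu$. If $\Gamma$ is small, then $|g(J,0)|\ge1/2$.

Equivalence of norms on the polynomials of degree less than $\nu$ gives a constant $c_\nu>0$ with
$$\int_0^\rho|g(J,t)|\,dt=\rho\int_0^1|g(J,\rho s)|\,ds\ge c_\nu\rho\,|g(J,0)|\ge c_\nu\rho/2.$$
A point where $g\ne0$ is isolated in its fiber of $\psi$. By (c), each fiber contains a bounded number of such points. The area formula thus yields
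$$\operatorname{vol}\psi(\Gamma\times[0,\rho])\ge c'\rho$$
for some $c'>0$ independent of $\rho$. On this image, $|\kappa|\le\max_\Gamma|\kappa|$, and the norm is at most $\rho+\max_\Gamma\|J\|$. This contradicts (11) for large $\rho$. ∎

*Proof of Lemma 4(i).* Choose $b\ne0$ with $R\succeq bb^\top$. For Hurwitz $F$ outside a null set, $(F,b)$ is controllable, so $P:=\Phi(F,R)\succ0$. Such an $F$ has the standard representation
$$F=P^{1/2}JP^{-1/2}-\tfrac12RP^{-1},\qquad J:=P^{-1/2}(FP+R/2)P^{-1/2}\in\mathfrak{so}(k).$$

Consider all pairs $(P,J)$ with $P\succ0$ and $J\in\mathfrak{so}(k)$. Those for which $J$ is exceptional for $P^{-1/2}b$ form a relatively closed set, which is null by Proposition 2 and Fubini's theorem. The displayed formula for $F$ defines a smooth map between manifolds of dimension $k^2$, so the image of this set is null.

Let $F$ lie outside both null sets, and apply (2) with $T=P^{-1/2}$, replacing $b$ by $Tb$. We may then assume that $P=I$, that $F=J-R/2$ with $R\succeq bb^\top$, and that $J$ is not exceptional for $b$. A silent matrix $X$ is skew-symmetric, and Proposition 1 gives
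$$\kappa_b(J+tX)^2\le|\Delta(F+tX)|=|\Delta(F)|\qquad(t\in\mathbb R).$$
The polynomial $\kappa_b(J+tX)$ is bounded, hence constant. Therefore $X=0$. ∎

*Proof of Lemma 4(ii).* Rigidity is an open condition on pairs $(F,R)$ with $R$ symmetric. Indeed, stability and invertibility are open conditions, and a limit of silent matrices of norm one is silent for the limiting pair. By (i), some pair $(F,e_1e_1^\top)$ is rigid.

One of $R$ and $-R$ has a positive eigenvalue, so it is congruent to matrices arbitrarily close to $e_1e_1^\top$. Since rigidity is preserved by (2) and by $R\mapsto-R$, the assertion follows. ∎

### B. Proof of Lemma 5

Let $\mathcal T_\tau$ be the linear operator on $\mathbb R^{n\times n}$ that divides every block except the $(1,1)$ block by $\tau$. Suppose that $B_\tau$ has the same first block column as $M_\tau$, and that its second block column divided by $\tau$ tends to $G=\begin{bmatrix}G_1\\G_2\end{bmatrix}$. Block multiplication gives $L_{B_\tau}\mathcal T_\tau\to\mathcal L_G$, where
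$$\mathcal L_G(R):=\begin{bmatrix}L_{A_{11}}(R_{11})+G_1R_{21}+R_{12}G_1^\top&\ R_{11}A_{21}^\top+R_{12}G_2^\top+G_1R_{22}\\A_{21}R_{11}+G_2R_{21}+R_{22}G_1^\top&L_{G_2}(R_{22})\end{bmatrix}.$$
The $(2,2)$ block depends only on $R_{22}$. Hence $\Delta(G_2)$ divides the polynomial $\det\mathcal L_G$.

For $B_\tau=M_\tau$, the limit is $G^0:=\begin{bmatrix}0\\F\end{bmatrix}$. The operator $\mathcal L_{G^0}$ is invertible. Indeed, $\mathcal L_{G^0}(R)=0$ first gives $R_{11}=0$ and $R_{22}=0$, and then $R_{12}=0$ and $R_{21}=0$.

Thus $M_\tau\in\mathbf A_n$ for large $\tau$, and $P:=\Phi(M_\tau,Q)$ satisfies $\mathcal T_\tau^{-1}(P)\to-\mathcal L_{G^0}^{-1}(Q)$. In particular,
$$\tau P_{12}=O(1),\qquad\tau P_{22}\to\Phi(F,Q_{22}),\tag{12}$$
and $P_{22}$ is invertible for large $\tau$.

Suppose that, along a sequence $\tau\to\infty$, there are nonzero silent matrices $X_\tau=\begin{bmatrix}0&K_1\\0&K_2\end{bmatrix}$, with blocks depending on $\tau$. The second block column of $L_{X_\tau}(P)=0$ reads
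$$K_1=-P_{12}K_2^\top P_{22}^{-1},\qquad L_{K_2}(P_{22})=0.$$
Hence $K_2\ne0$, and we normalize $\|K_2\|=1$. By (12), $K_1$ is bounded. Along a subsequence, the second block column of $X_\tau$ therefore converges to some $K^\ast$ with
$$\|K_2^\ast\|=1,\qquad L_{K_2^\ast}(\Phi(F,Q_{22}))=0.$$

For each fixed $t$, silence gives $\Delta(M_\tau+t\tau X_\tau)=\Delta(M_\tau)$. Multiplying by $\det\mathcal T_\tau$ and passing to the limit, we obtain
$$\det\mathcal L_{G^0+tK^\ast}=\det\mathcal L_{G^0}\ne0.$$
Its factor $\Delta(F+tK_2^\ast)$ is therefore constant. Thus $K_2^\ast\neq0$ is silent for $(F,Q_{22})$, contradicting rigidity. ∎
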